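# THE BEST CONSTANT FOR ORTHOGONAL SERIES ESTIMATES OF A PERIODIC DENSITY AT A POINT

Claude

*Autonomous unpublished manuscript*

Let $\mathscr F$ be the set of densities on the circle with $f\le\Lambda$ and $\|f^{(m)}\|_p\le M$, where $\Lambda>1$ and $1<p\le\infty$, and let $s=m-1/p$. Wahba's bounds for the mean square error at a point have the form $cM^{2/(2s+1)}n^{-2s/(2s+1)}$. We find the smallest $c$ such that, for every $M$, some sequence of orthogonal series estimates satisfies this bound asymptotically over $\mathscr F$ at almost every point. The orthonormal system may depend on $n$ and on the class, but not on the data. The constant is the value of a convex variational problem. It is strictly larger than that of the best kernel, and truncated Fourier series and histograms do not attain it. It can be attained uniformly in the point, or by uniformly bounded systems, if and only if $p<2$. For $p=2$ the best uniform constant is found in closed form, and is attained by a random rearrangement of the trigonometric system.

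## 1. Introduction

Let $\mathbb T=\mathbb R/\mathbb Z$. Fix an integer $m\ge1$ and numbers $1<p\le\infty$ and $\Lambda>1$. Let $\mathscr F=\mathscr F(M)$ be the set of densities $f$ on $\mathbb T$ with $f^{(m-1)}$ absolutely continuous, $\|f^{(m)}\|_p\le M$ and $f\le\Lambda$. This set is equicontinuous. Put $1/p+1/q=1$ and

$$s=m-\frac1p,\qquad \phi=\frac{2s}{2s+1},\qquad h=(nM^2)^{-1/(2s+1)},$$

$$\rho=M^2h^{2s}=\frac1{nh}=M^{2/(2s+1)}n^{-\phi}.$$

Given independent observations $X_1,\dots,X_n$ from $f$, an *orthogonal series estimate* (Čencov [2]) is

$$\hat f_n(x)=\frac1n\sum_{i=1}^nP(x,X_i),\qquad P(x,y)=\sum_{k=1}^r\psi_k(x)\psi_k(y).\tag{1.1}$$

Here $\psi_1,\dots,\psi_r$ are real, everywhere defined, and orthonormal in $L_2(\mathbb T)$. They are not random, and both they and $r$ may depend on $n,m,p,M,\Lambda$. The normalized risk is

$$R_n(x)=\rho^{-1}\sup_{f\in\mathscr F}E_f\big(\hat f_n(x)-f(x)\big)^2 .$$

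Wahba [15], building on Farrell [6], showed that the exponent $\phi$ cannot be increased. She compared four methods, on the line or on an interval, through bounds of the form $c\rho$ with $c$ free of $M$. For the cosine series of Kronmal and Tarter [11] her theorem covers $p=2$. She doubted its extension to $p>2$, and noted that her proof uses the uniform boundedness of the system.

Since then, the best kernels for estimation at a point have been studied by Sacks and Ylvisaker [12], Donoho and Liu [4], and Donoho and Low [5]. Hall [7] compared the mean square errors of particular trigonometric estimates. Hasminskii and Ibragimov [9] related rates of estimation to widths, and the orders of approximation by the best orthogonal projections are known (Temlyakov [14]). To our knowledge, the best pointwise constant over all orthonormal systems has not been determined. This paper determines it.

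For $u$ on $\mathbb R$ write $\langle u\rangle=(2\pi)^{-1}\int u(\omega)\,d\omega$ and $\hat u(\omega)=\int u(t)e^{-i\omega t}dt$. For real $K\in L_2(\mathbb R)$ let

$$\beta(K)=\sup\Big\{\Big|g(0)-\int Kg\Big|:\ g\in C_c^\infty(\mathbb R)\text{ real},\ \|g^{(m)}\|_p\le1\Big\}.$$

A *weight* is an even integrable function $\lambda:\mathbb R\to[0,1]$. Its kernel is $K_\lambda(t)=\langle\lambda e^{i\omega t}\rangle$, and $\beta(\lambda)$ means $\beta(K_\lambda)$. Define

$$V(\lambda)=\Lambda\langle\lambda^2\rangle+\langle\lambda(1-\lambda)\rangle,\qquad C=\inf_\lambda\{\beta(\lambda)^2+V(\lambda)\}.\tag{1.2}$$

We compare $C$ with

$$C_0=\inf_K\{\beta(K)^2+\Lambda\|K\|_2^2\},\qquad C_1=\inf_\lambda\{\beta(\lambda)^2+\Lambda\langle\lambda\rangle\},$$

of which the first is the usual constant of the best kernel. When $p=2$ we also use

$$C_2=\frac{(2\Lambda-1)^{1+\phi}-1}{2\pi\phi(1+\phi)(\Lambda-1)}.\tag{1.3}$$

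It will be seen that $C_0<C<C_1$ and $C<C_2$. The table gives the smallest asymptotic bound on $R_n$ that can be achieved for every $M$.

| Requirement | $1<p<2$ | $p=2$ | $2<p\le\infty$ |
|---|---|---|---|
| at almost every $x$ | $C$ | $C$ | $C$ |
| uniformly in $x$ | $C$ | $C_2$ | at least $C_1$ |
| at almost every $x$, with uniformly bounded systems | $C$ | $C_2$ | at least $C_1$ |

The upper bounds hold for each fixed $M$. The lower bounds hold to within $\varepsilon$ once $M\ge M_0(\varepsilon)$.

The form of $V$ has a simple explanation. A projection satisfies $\int P(x,y)^2dy=P(x,x)$. If it imitates $K_\lambda$ near the diagonal, it therefore carries a surplus $\langle\lambda(1-\lambda)\rangle/h$ of squared mass. Near $x$ this surplus would be weighted by $\Lambda$ in the variance. Spread evenly over the circle, it is weighted by $\int f=1$. The best systems are for this reason not local.

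The lower bounds are stated in Section 2 and proved in the Appendix. Sections 3 to 6 contain the constructions.

## 2. Lower bounds for arbitrary orthogonal series

We begin with three facts about weights.

First, suppose $\lambda$ is smooth, has compact support and equals 1 near 0. Let $\delta_0$ be the unit mass at 0. All moments of $\delta_0-K_\lambda$ vanish, so its $m$-fold primitive is bounded and rapidly decreasing. Hence $\beta(\lambda)<\infty$.

Secondly, replacing $\lambda(\omega)$ by $\lambda(c\omega)$ multiplies $\beta$ by $c^s$, and divides $\langle\lambda\rangle$ and $\langle\lambda^2\rangle$ by $c$. Moreover

$$\inf_{c>0}(c^{2s}a+b/c)=c_\phi\, a^{1-\phi}b^\phi,\qquad c_\phi=\phi^{-\phi}(1-\phi)^{\phi-1}.\tag{2.1}$$

Thirdly, a sequence of weights with $\langle\lambda\rangle$ bounded has a subsequence converging to a weight, weak\* in $L_\infty$ and weakly in $L_2$. The functionals $\langle\lambda\rangle$ and $\langle\lambda^2\rangle$ are lower semicontinuous for this convergence. So is $\beta$, since $g(0)-\int K_\lambda g=\langle(1-\lambda)\hat g\rangle$. In particular the infimum in (1.2) is attained. The same formula shows that $\beta$ is convex.

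**Lemma 2.1.** *We have $0<C_0<C<C_1$. If $p=2$, then*

$$C_2=\min_\lambda\{\langle(1-\lambda)\omega^{-2m}\rangle+V(\lambda)\},\tag{2.2}$$

*and $C<C_2<\Lambda^\phi/(\pi\phi)$. The minimum is attained at $\lambda^*(\omega)=\Pr(Z\le\omega^{-2m})$, where $Z$ is uniform on $[1,2\Lambda-1]$.*

**Proof.** Positivity follows from $|g(0)|\le\beta(K)\|g^{(m)}\|_p+\|K\|_2\|g\|_2$.

If $a,b\in[0,1]$ have mean $c$, then $c(1-c)\ge|a-b|/4$. Apply this to $\lambda_t(\omega)=\frac12[\lambda(e^t\omega)+\lambda(e^{-t}\omega)]$, where $t>0$. We get

$$\beta(\lambda_t)\le\beta(\lambda)\cosh st,\qquad\langle\lambda_t\rangle=\langle\lambda\rangle\cosh t,\qquad\langle\lambda_t(1-\lambda_t)\rangle\ge\tfrac12\langle\lambda\rangle\sinh t .$$

Since $V(\lambda)=\Lambda\langle\lambda\rangle-(\Lambda-1)\langle\lambda(1-\lambda)\rangle$, (2.1) gives

$$\frac C{C_1}\le(\cosh st)^{2(1-\phi)}\Big(\cosh t-\frac{\Lambda-1}{2\Lambda}\sinh t\Big)^{\phi}.$$

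The right side is less than 1 for small $t$, so $C<C_1$. A minimizer in (1.2) must then have $\langle\lambda(1-\lambda)\rangle>0$. As $\langle\lambda^2\rangle=\|K_\lambda\|_2^2$, this gives $C>C_0$.

Let $p=2$, so that $\phi=1-1/(2m)$. For $z\ge0$ and $0\le l\le1$,

$$(1-l)z+l+(\Lambda-1)l^2=(1-l)z+\int_0^l\{1+2(\Lambda-1)t\}\,dt\ \ge\ E\min(z,Z),$$

with equality at $l=\Pr(Z\le z)$. Also $\langle\min(\omega^{-2m},Z)\rangle=Z^\phi/(\pi\phi)$. The minimum in (2.2) is therefore $EZ^\phi/(\pi\phi)$, which is (1.3). By Jensen's inequality it is less than $\Lambda^\phi/(\pi\phi)$. Finally, the Cauchy–Schwarz inequality gives

$$\beta(\lambda^*)^2\le\langle(1-\lambda^*)^2\omega^{-2m}\rangle<\langle(1-\lambda^*)\omega^{-2m}\rangle,$$

so $C<C_2$. ∎

Call a sequence of estimates (1.1) *local* if $h\iint_{|x-y|>\delta}P(x,y)^2\,dx\,dy\to0$ for every $\delta>0$. Truncated Fourier series are local, because the Dirichlet kernels are uniformly bounded away from the origin. Histograms with shrinking bins are local, as are projections on compactly supported wavelets at a level tending to infinity.

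**Theorem 2.1.** *Let $1<p\le\infty$ and $\varepsilon>0$. There is $M_0=M_0(\varepsilon,m,p,\Lambda)$ such that, for $M\ge M_0$, every sequence of estimates* (1.1) *satisfies*

$$\limsup_{n\to\infty}R_n(x)\ge C-\varepsilon\qquad\text{for almost every }x.$$

*For local sequences, $C$ may be replaced by $C_1$.*

**Theorem 2.2.** *Let $2\le p\le\infty$ and $\varepsilon>0$. Put $C'=C_2$ if $p=2$, and $C'=C_1$ if $p>2$. There is $M_0=M_0(\varepsilon,m,p,\Lambda)$ such that, for $M\ge M_0$, every sequence of estimates* (1.1) *satisfies*

$$\liminf_{n\to\infty}\ \sup_xR_n(x)\ge C'-\varepsilon .$$

*If the functions $\psi_k$ are bounded by a constant independent of $k$ and $n$, then also*

$$\operatorname*{ess\,sup}_x\ \limsup_{n\to\infty}R_n(x)\ge C'-\varepsilon .$$

Both theorems are proved in the Appendix.

## 3. Bias and variance of weighted trigonometric series

Write $e_k(t)=e^{2\pi ikt}$. Let $\tau_0=1$, $\tau_k=\sqrt2\cos2\pi kt$ and $\tau_{-k}=\sqrt2\sin2\pi kt$ for $k\ge1$. If $\theta_{-k}=\theta_k$, then

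$$\sum\theta_k\tau_k(x)\tau_k(y)=\sum\theta_ke_k(x-y).$$

In Sections 3 to 6 we take $N=\lceil1/h\rceil$ and $\lambda_k=\lambda(2\pi k/N)$.

We treat the bias term first. If $\beta(K)<\infty$, there is a unique $H\in L_q(\mathbb R)$ with

$$H^{(m)}=\delta_0-K\ \text{ as distributions},\qquad\text{and then}\quad\|H\|_q=\beta(K).\tag{3.1}$$

To see this, extend the functional $g^{(m)}\mapsto g(0)-\int Kg$ to $L_p$ by the Hahn–Banach theorem. When $p=\infty$, extend it instead to the continuous functions vanishing at infinity. The representing measure is then a function, because its $m$th derivative is locally a measure. Two solutions differ by a polynomial, which gives uniqueness. Conversely, if $H^{(m)}=\delta_0-K$ with $H\in L_q$, then $\beta(K)<\infty$ by Hölder's inequality.

For $p<\infty$, call a weight *regular* if it is smooth, has compact support and equals 1 near 0. For $p=\infty$, call it regular if it is continuous, has compact support and has $\beta(\lambda)<\infty$.

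**Lemma 3.1.** *The infimum in* (1.2) *may be taken over regular weights. If $\lambda$ is regular and $A=\sum\lambda_ke_k$, then*

$$\sup_{f\in\mathscr F}\|f-A*f\|_\infty\le MN^{-s}(\beta(\lambda)+o(1)).\tag{3.2}$$

**Proof.** Let $\beta(\lambda)<\infty$, and let $H$ correspond to $K_\lambda$ by (3.1). Each change of $\lambda$ below is small in $L_1$, so it changes $V$ little. It remains to follow $\beta$.

Fix a smooth, compactly supported weight $\chi$ equal to 1 near 0. Let $k_a$ be the kernel of $\chi_a=\chi(\cdot/a)$, and let $H_a$ correspond to $k_a$. Then $\|H_a\|_q=a^{-s}\beta(\chi)$. The weight $\lambda\chi_a$ corresponds to $H_a+k_a*H$, which tends to $H$ in $L_q$ as $a\to\infty$. We may thus assume that $\lambda$ has compact support. If $p=\infty$ this is enough, since $H\in L_1$ and $\lambda$ agrees almost everywhere with the continuous function $1-(i\omega)^m\hat H$.

Let $p<\infty$. The weight $\lambda+(1-\lambda)\chi_a$ equals 1 near 0 and corresponds to $H-k_a*H$. As $a\to0$ we have $\|k_a*H\|_q\to0$. This holds for $H\in L_1\cap L_q$ because $\|k_a\|_q\to0$, and then in general because $\|k_a\|_1$ is constant. So we may also assume $\lambda=1$ near 0. Finally, average $\lambda(e^t\omega)$ against a smooth probability density on $|t|\le\varepsilon$. The result is regular, and $\beta$ has grown by a factor of at most $e^{s\varepsilon}$.

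For regular $\lambda$ put $G(t)=N^{1-m}\sum_{l\in\mathbb Z}H(N(t+l))$. Comparison of Fourier coefficients shows that $f-A*f=G*f^{(m)}$. We have $\|G\|_{L_q(\mathbb T)}\le N^{-s}(\|H\|_q+o(1))$. For $q=1$ this is the triangle inequality, and for $q>1$ it follows from the rapid decrease of $H$. Hölder's inequality gives (3.2). ∎

For the variance term we show that the random part of a kernel spreads its squared mass evenly.

**Lemma 3.2.** *Fix $b>0$. For each $N$ let $\theta_k$, $0\le k\le bN$, be independent random variables in $[-1,1]$. Put $\theta_{-k}=\theta_k$ and $D=\sum_{|k|\le bN}\theta_ke_k$. With probability one, for every $M$,*

$$\sup_x\sup_{f\in\mathscr F}\int D(x-y)^2f(y)\,dy\le\Lambda\sum_k(E\theta_k)^2+\sum_k\operatorname{Var}\theta_k+o(N).$$

**Proof.** Let $\Delta=D^2-(ED)^2-\sum_k\operatorname{Var}\theta_k$. Then $\|\Delta\|_1=O(N)$. The $j$th Fourier coefficient of $D^2$ is $\sum_k\theta_k\theta_{j-k}$. The two factors are independent unless $j=0$ or $j=2k$, so each Fourier coefficient of $\Delta$ has mean $O(1)$.

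Changing one of the independent variables changes such a coefficient by at most 8. By the bounded differences inequality, it deviates from its mean by more than $N^{2/3}$ with probability at most $2\exp(-cN^{1/3})$. Hence, almost surely, every fixed Fourier coefficient of $\Delta$ is $o(N)$.

By equicontinuity, each $f\in\mathscr F$ is uniformly within $\varepsilon$ of its Fejér mean of a degree not depending on $f$. The coefficients of that mean are at most 1 in modulus. Therefore $\|\Delta*f\|_\infty\le\varepsilon\|\Delta\|_1+o(N)$ uniformly in $f$. Since $f\le\Lambda$ and $\int f=1$, the lemma follows. ∎

## 4. Convergence properties of a dilated trigonometric system

An operator between 0 and the identity is the compression of a projection in a larger space. This is the dilation of Naimark and Halmos; see [8]. We place the extra space on a very small, evenly distributed subset of $\mathbb T$.

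Let $\lambda$ be regular, with $\lambda_k=0$ for $|k|>bN$. Choose a smooth real $w$ on $\mathbb T$ with $\int w=0$ and $\int w^2=1$, whose support has measure at most $2^{-n}$. For an integer $L>2bN$ put $v(y)=w(Ly)$. With signs $\sigma_k=\sigma_{-k}$ to be chosen, define

$$\psi_k=\Big(\sqrt{\lambda_k}+\sigma_k\sqrt{1-\lambda_k}\;v\Big)\tau_k,\qquad|k|\le bN.\tag{4.1}$$

The product $\psi_k\psi_l$ is a function of period $1/L$ times the trigonometric polynomial $\tau_k\tau_l$, whose degree is less than $L$. Its integral is thus the product of the two integrals. It follows that the system (4.1) is orthonormal.

Let $F_n=\{v\ne0\}$, so that $|F_n|\le2^{-n}$. For $x\notin F_n$,

$$P(x,y)=A(x-y)+v(y)B(x-y),$$

where $A=\sum\lambda_ke_k$ and $B=\sum\sigma_k\sqrt{\lambda_k(1-\lambda_k)}\,e_k$. Apply Lemma 3.2 with independent fair signs. It shows that the signs can be fixed so that, uniformly in $x$ and $f$,

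$$\int B(x-y)^2f(y)\,dy\le\sum\lambda_k(1-\lambda_k)+o(N).\tag{4.2}$$

Now hold $n$ fixed and let $L\to\infty$. Then $\int vu\to0$ and $\int v^2u\to\int u$, uniformly for $u$ in any bounded equicontinuous family. So $L$ can be chosen such that, for all $x\notin F_n$ and $f\in\mathscr F$,

$$\Big|\int P(x,y)f(y)\,dy-A*f(x)\Big|\le\frac1n,$$

$$\int P(x,y)^2f(y)\,dy\le\int(A^2+B^2)(x-y)f(y)\,dy+1.$$

By (3.2) the squared bias is at most $\rho(\beta(\lambda)^2+o(1))$. By (4.2) and convergence of Riemann sums, the variance is at most

$$\frac1n\Big\{\Lambda\sum\lambda_k^2+\sum\lambda_k(1-\lambda_k)+o(N)\Big\}=\rho\,(V(\lambda)+o(1)).$$

Let $\lambda$ run through a minimizing sequence of regular weights, sufficiently slowly as $n\to\infty$. Then $\sup_{x\notin F_n}R_n(x)\le C+o(1)$. Almost every $x$ lies in only finitely many $F_n$. This proves that Theorem 2.1 is sharp.

**Theorem 4.1.** *Let $1<p\le\infty$ and $M>0$. There is a sequence of orthonormal systems of $C^\infty$ functions for which*

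$$\limsup_{n\to\infty}R_n(x)\le C\qquad\text{for almost every }x.$$

## 5. Convergence properties of thinned trigonometric series

For $p<2$ no exceptional set is needed. We choose frequencies by independent selectors, a standard device in harmonic analysis (see Bourgain [1]).

Let $\lambda$ be regular. Let $\theta_k\in\{0,1\}$, $k\ge0$, be independent with means $\lambda_k$, and put $\theta_{-k}=\theta_k$. Use the system $\{\tau_k:\theta_k=1\}$. Its kernel is $D(x-y)$, where $D=\sum\theta_ke_k$.

By Lemma 3.2 the variance term is almost surely at most $\rho(V(\lambda)+o(1))$, uniformly in $x$ and $f$.

For the bias term, write

$$f-D*f=(f-A*f)-W*f^{(m)},\qquad W=\sum_{k\ne0}(\theta_k-\lambda_k)(2\pi ik)^{-m}e_k .$$

Since $\lambda=1$ near 0 and $\lambda$ has compact support, only $|k|$ of exact order $N$ occur in $W$. For each $t$, then, $W(t)$ is a sum of $O(N)$ independent centered terms of size $O(N^{-m})$. Hoeffding's inequality gives $E\|W\|_a^a=O(N^{a(1/2-m)})$ for every finite $a\ge q$.

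Take $0<\gamma<1/p-1/2$ and $a>\max(q,1/\gamma)$. By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$\|W\|_q=O(N^{1/2-m+\gamma})=o(N^{-s}).$$

With (3.2), the squared bias is at most $\rho(\beta(\lambda)^2+o(1))$. Fix a realization for which both bounds hold, and let $\lambda$ vary slowly as in Section 4. The result is as follows.

**Theorem 5.1.** *Let $1<p<2$ and $M>0$. There are finite symmetric sets $S_n\subset\mathbb Z$ such that the systems $\{\tau_k:k\in S_n\}$ satisfy*

$$\limsup_{n\to\infty}\ \sup_xR_n(x)\le C.$$

These systems are bounded by $\sqrt2$. Together with Theorem 2.2 and Lemma 2.1 this gives:

**Corollary.** *Let $1<p\le\infty$. The constant $C$ can be attained uniformly in $x$ for every $M$ if and only if $p<2$. It can be attained at almost every $x$ by uniformly bounded systems, for every $M$, if and only if $p<2$.*

## 6. Convergence properties of a rearranged trigonometric series

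Let $p=2$. The function $W$ now contributes to the bias, and the appropriate weight is $\lambda^*$ of Lemma 2.1. Because $\lambda^*$ decreases in $|\omega|$, one ordering of the frequencies serves for all $n$ and $M$.

Let $Z_1,Z_2,\dots$ be independent and uniform on $[1,2\Lambda-1]$. Put $\theta_0=1$, and for $k\ge1$ let $\theta_k=\theta_{-k}$ be the indicator of the event

$$(2\pi k)^{2m}Z_k\le N^{2m}.\tag{6.1}$$

Then $E\theta_k=\lambda^*(2\pi k/N)$. By Lemma 3.2, the variance term is almost surely at most $\rho(V(\lambda^*)+o(1))$.

By the Cauchy–Schwarz inequality, the squared bias is at most

$$M^2N^{1-2m}\cdot\frac1N\sum_{k\ne0}(1-\theta_k)\Big(\frac{2\pi k}N\Big)^{-2m}.$$

The first factor is $\rho(1+o(1))$. The mean of the second tends to $\langle(1-\lambda^*)\omega^{-2m}\rangle$. Its random part consists of $O(N)$ independent terms of size $O(1/N)$, and tends to zero almost surely by Hoeffding's inequality. Adding the two bounds and using (2.2), we obtain:

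**Theorem 6.1.** *Let $p=2$. Arrange the trigonometric system with $\tau_0$ first and the pairs $\tau_k,\tau_{-k}$ in increasing order of $k^{2m}Z_k$. For almost every sequence $(Z_k)$, the partial sums of this one system, cut off according to* (6.1), *satisfy*

$$\limsup_{n\to\infty}\ \sup_xR_n(x)\le C_2\qquad\text{for every }M>0.$$

By Theorem 2.2, no orthonormal systems have a smaller uniform constant valid for all $M$, even if they change with $n$.

The natural order corresponds to $Z_k\equiv\Lambda$ and gives the larger constant $\Lambda^\phi/(\pi\phi)$. No other truncation point improves on this for all $M$. Indeed, for a truncated series the weight in (A.6) below is the indicator of an interval, and the expression in braces there is then at least $\langle\min(\omega^{-2m},\Lambda)\rangle$.

## 7. Concluding remarks

For $p=2$, (3.1) gives $\beta(\lambda)^2=\langle(1-\lambda)^2\omega^{-2m}\rangle$. The minimizer in (1.2) is then

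$$\lambda(\omega)=\frac{(1-\omega^{2m}/2)_+}{1+(\Lambda-1)\omega^{2m}} .$$

For example, with $m=1$ and $\Lambda=5$ we have $C_0=1.118$, $C=1.189$ and $C_2=1.379$, to three decimals. The truncated Fourier series has constant $1.424$.

For $m=1$ and every $p>1$, the loss relative to the best kernel disappears for large $\Lambda$: we have $C/C_0\to1$ as $\Lambda\to\infty$. To prove this, note that by (2.1) the best kernel minimizes $\beta(K)^{q/2}\|K\|_2$. The function $H$ in (3.1) has a unit jump at 0, and $H'=-K$ elsewhere. As in Sz.-Nagy [13],

$$2^{-q/2}\le|H(0+)|^{1+q/2}+|H(0-)|^{1+q/2}\le\Big(1+\frac q2\Big)\int|H|^{q/2}|K|\le\Big(1+\frac q2\Big)\beta(K)^{q/2}\|K\|_2 .$$

Equality holds for $K(t)=(1+(q-2)|t|)_+^{q/(2-q)}$, read as $e^{-2|t|}$ when $q=2$, for which $H=\frac12\operatorname{sgn}(t)K^{2/q}$. This $K$ is an even probability density, convex on $[0,\infty)$. By Pólya's criterion $\lambda=\hat K$ is a weight. Hence $C/C_0\le\{V(\lambda)/(\Lambda\langle\lambda^2\rangle)\}^\phi\to1$.

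The change at $p=2$ concerns constants. For $2<p<\infty$ the truncated series on $\mathbb T$ still has the rate $n^{-\phi}$. This follows from the classical bound $O(N^{-m}\min(N,1/|t|))$ for $\sum_{|k|>N}(2\pi ik)^{-m}e_k(t)$, which makes the $L_q$ norm of that function $O(N^{-s})$.

We have not determined the best uniform constant for $p>2$, or the best constant for a single fixed $M$. Boundary effects on an interval and the case $p=1$ are not treated.

## APPENDIX

Write $Pg(x)=\int P(x,y)g(y)\,dy$, and recall that $\int P(x,y)^2dy=P(x,x)$. The function $R_n$ is measurable, since the supremum may be restricted to a countable, uniformly dense subset of $\mathscr F$. Limits are taken as $n\to\infty$ with $M$ fixed, unless otherwise stated.

**A bound at one point.** The mean square error at $x$ is

$$(f-Pf)(x)^2+\frac1n\Big\{\int P(x,y)^2f(y)\,dy-Pf(x)^2\Big\},$$

and $Pf(x)^2\le2\Lambda^2+2(f-Pf)(x)^2$. Suppose that $f_0+g$ and $f_0-g$ both lie in $\mathscr F$. Averaging over these two densities gives, for $n\ge2$,

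$$R_n(x)+2\Lambda^2h\ge\Big(1-\frac2n\Big)\frac{(g-Pg)(x)^2}\rho+h\int P(x,y)^2f_0(y)\,dy.\tag{A.1}$$

In particular, $f_0=1$ and $g=0$ give $hP(x,x)\le R_n(x)+2\Lambda^2h$.

Fix $0<\eta<1$ and an integer $J\ge1$. Choose $0<\delta<1/6$ with $6J\delta(\Lambda-1)\le\eta$. Let $Y\subset\mathbb T$ have at most $J$ points, and let $Y_\delta$ be its $\delta$-neighborhood. Smoothing the indicator of $Y_{2\delta}$ gives a function $0\le\zeta\le1$, equal to 1 on $Y_\delta$, with $\int\zeta\le6J\delta$ and $\|\zeta^{(m)}\|_\infty\le c_m\delta^{-m}$. For a suitable $c\in[0,\eta]$,

$$f_0=(1-\eta)\{1+(\Lambda-1)\zeta\}+c$$

is a density, and $1-\eta\le f_0\le\Lambda-\eta(\Lambda-1)$. Also $\|f_0^{(m)}\|_p\le\eta M$ whenever

$$M\ge M(\eta,J):=c_m(\Lambda-1)\delta^{-m}/\eta .$$

Call $g$ *admissible* if $\int g=0$, $\|g^{(m)}\|_p\le M$ and $\|g\|_\infty\le\min\{1-\eta,\eta(\Lambda-1)\}$. For such $g$ we have $1\pm g\in\mathscr F$. If $M\ge M(\eta,J)$, we also have $f_0\pm(1-\eta)g\in\mathscr F$. For $n\ge2/\eta$, (A.1) then gives

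$$R_n(x)+2\Lambda^2h\ge(1-\eta)^3\Big\{\frac{(g-Pg)(x)^2}\rho+hP(x,x)+(\Lambda-1)h\int_{Y_\delta}P(x,y)^2dy\Big\}.\tag{A.2}$$

Both $g$ and $Y$ may depend on $x$ and $n$.

Let $u\in C_c^\infty(\mathbb R)$ with $\|u^{(m)}\|_p\le1$, and take differences $y-x$ in $[-\frac12,\frac12)$. For large $n$ the function

$$g(y)=Mh^s\Big\{u\Big(\frac{y-x}h\Big)-h\int u\Big\}$$

is admissible. Note that $|P1(x)|\le P(x,x)^{1/2}$. Hence, on any set where $hP(x,x)=O(1)$,

$$\frac{(g-Pg)(x)}{\rho^{1/2}}=b_n(x)+O(h^{1/2}),\qquad b_n(x)=u(0)-\int P(x,y)\,u\Big(\frac{y-x}h\Big)dy.\tag{A.3}$$

On such a set $b_n=O(1)$, by the Cauchy–Schwarz inequality.

**The limiting weight.** We next average $P$ over translations. For averages over the whole circle this device goes back to Marcinkiewicz and Berman; see [3]. Let $E\subset\mathbb T$ have positive measure, and let $\operatorname{Av}$ denote the average over $x\in E$. Put

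$$\lambda_{n,j}=|E|^{-1}\|P(1_Ee_j)\|_2^2\in[0,1],$$

and let $\lambda_n(\omega)=\lambda_{n,j}$ for $|\omega-2\pi jh|<\pi h$. Then $\lambda_n$ is a weight. By Parseval's identity,

$$\langle\lambda_n\rangle=h\sum_j\lambda_{n,j}=\operatorname{Av}hP(x,x).\tag{A.4}$$

**Lemma A.1.** *Suppose $\sup_{x\in E}hP(x,x)=O(1)$ along a sequence of $n$. Along a subsequence, $\lambda_n$ converges weak\* to a weight $\lambda$, and for all $u$ as above and all $\delta>0$,*

$$\operatorname{Av}b_n\to u(0)-\int K_\lambda u,\qquad\liminf\operatorname{Av}hP(x,x)\ge\langle\lambda\rangle,$$

$$\liminf\operatorname{Av}\,h\int_{|y-x|\le\delta}P(x,y)^2dy\ge\langle\lambda^2\rangle .$$

**Proof.** The existence of $\lambda$ and the second assertion follow from (A.4). For $|t|\le1/(2h)$ put

$$k_n(t)=h\operatorname{Av}P(x,x+ht),\qquad\tilde k_n(t)=h\operatorname{Av}\{P(x,x+ht)1_E(x+ht)\},$$

and let both functions vanish elsewhere. Since $P$ is an orthogonal projection, $\int\tilde k_n(t)e^{2\pi ijht}dt=\lambda_{n,j}$. Expanding $u$ in a Fourier series on an interval of length $1/h$ gives

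$$\int\tilde k_nu=h\sum_j\lambda_{n,j}\,\hat u(2\pi jh)\to\langle\lambda\hat u\rangle=\int K_\lambda u .$$

By the Cauchy–Schwarz inequality and continuity of translation in $L_1$,

$$\Big|\int(k_n-\tilde k_n)u\Big|^2\le\operatorname{Av}hP(x,x)\cdot\int u(t)^2\,\frac{|E\setminus(E-ht)|}{|E|}\,dt\to0 .$$

Thus $\int k_nu\to\int K_\lambda u$, which is the first assertion.

For the third we may assume $\delta\le\frac12$. Jensen's inequality gives

$$\int_{|t|\le\delta/h}k_n(t)^2dt\le\operatorname{Av}\,h\int_{|y-x|\le\delta}P(x,y)^2dy=O(1).$$

So the restriction of $k_n$ to $|t|\le\delta/h$ converges weakly to $K_\lambda$ in $L_2$. The norm is weakly lower semicontinuous, and $\|K_\lambda\|_2^2=\langle\lambda^2\rangle$. ∎

**Proof of Theorem 2.1.** Let $M\ge M(\eta,1)$. Suppose that $R_n\le R$ on a fixed set $E$ of positive measure, for all large $n$. Then Lemma A.1 applies. Use (A.2) with $Y=\{x\}$ and with $g$ as in (A.3). Average over $E$, note that $\operatorname{Av}b_n^2\ge(\operatorname{Av}b_n)^2$, pass to the limit, and take the supremum over $u$. This gives

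$$R\ge(1-\eta)^3\{\beta(\lambda)^2+\langle\lambda\rangle+(\Lambda-1)\langle\lambda^2\rangle\}\ge(1-\eta)^3C .$$

The set where $\limsup R_n<(1-\eta)^3C$ is the union over $i$ of the sets

$$\{x:\ R_n(x)\le(1-\eta)^3C-1/i\ \text{ for all }n\ge i\}.$$

We have just shown that each of these is null. Taking $\eta$ small proves the first statement.

For a local sequence,

$$\operatorname{Av}\,h\int_{|y-x|\le\delta}P(x,y)^2dy=\operatorname{Av}hP(x,x)-o(1).$$

We may then replace $\langle\lambda^2\rangle$ by $\langle\lambda\rangle$ above, and $C$ by $C_1$. ∎

**Proof of Theorem 2.2.** Put $R=C'-\varepsilon$ and $E_n=\{x:R_n(x)\le R\}$. If either conclusion fails, then along a sequence of $n$,

$$|E_n|\to1,\qquad\sup_xhP(x,x)=O(1).\tag{A.5}$$

If the first conclusion fails, this holds with $E_n=\mathbb T$. If the second fails, then $|E_n|\to1$, and $P(x,x)\le B^2r$, where $B$ bounds the system. Hence

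$$hr=\int hP(x,x)\,dx\le R+2\Lambda^2h+B^2hr\,(1-|E_n|).$$

So $hr=O(1)$, and (A.5) again holds.

We show that (A.5) is impossible for large $M$. Apply Lemma A.1 with $E=\mathbb T$, so that $\lambda_{n,j}=\|Pe_j\|_2^2$. All functions of $x$ integrated below are bounded uniformly in $x$ and $n$. Their integrals over $E_n$ and over $\mathbb T$ therefore differ by $o(1)$.

*The case $p=2$.* We use a trace argument of the kind familiar for widths (Ismagilov [10]). Fix $0<a<a'$, and let $I_n=\{j:a\le2\pi|j|h\le a'\}$. Consider real trigonometric polynomials $g$ with frequencies in $I_n$ and $\|g^{(m)}\|_2\le M$. They have $\|g\|_\infty=O(h^s)$, so they are admissible for large $n$. The maximum of $(g-Pg)(x)^2/\rho$ over these $g$ is

$$h\sum_{j\in I_n}|e_j(x)-Pe_j(x)|^2(2\pi jh)^{-2m}.$$

By Bessel's inequality this is at most $2a^{-2m}\{h\,\#I_n+hP(x,x)\}=O(1)$. Since $\|e_j-Pe_j\|_2^2=1-\lambda_{n,j}$, its integral over $\mathbb T$ tends to $\langle(1-\lambda)\omega^{-2m}1_{\{a\le|\omega|\le a'\}}\rangle$.

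Insert the maximizing $g$ in (A.2), with $Y=\{x\}$. Integrate over $E_n$, pass to the limit, and then let $a\to0$ and $a'\to\infty$. For $M\ge M(\eta,1)$ we obtain

$$R\ge(1-\eta)^3\{\langle(1-\lambda)\omega^{-2m}\rangle+V(\lambda)\}\ge(1-\eta)^3C_2.\tag{A.6}$$

This is false if $\eta$ is small enough in terms of $\varepsilon$.

*The case $p>2$.* Here small bias forces a smoothed version of $P(x,\cdot)$ to concentrate near a bounded number of points. We choose $Y$ to be those points.

Let $\kappa$ be a smooth, even, compactly supported probability density on $\mathbb R$. Let $Q$ be convolution on $\mathbb T$ with $h^{-1}\kappa(\cdot/h)$, and put $z_x=Q[P(x,\cdot)]$. The constants $c_1,c_2$ below depend only on $R,\kappa,m,p$, and not on $M$.

Let $x\in E_n$ and let $n$ be large. By (A.1) with $f_0=1$, we have $hP(x,x)\le R+1$, and $(g-Pg)(x)^2\le(R+1)\rho$ for every admissible $g$. Since $1\in\mathscr F$, we also have $|P1(x)|\le2$.

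Given real $v$ with $\|v\|_p\le1$, put $g_0=Qv-\int v$. Then

$$\|g_0\|_\infty\le2\|\kappa\|_q\,h^{-1/p},\qquad\|g_0^{(m)}\|_p\le\|\kappa^{(m)}\|_1\,h^{-m}.$$

So $Mh^mg_0/\|\kappa^{(m)}\|_1$ is admissible for large $n$, uniformly in $v$. It follows that

$$|(g_0-Pg_0)(x)|\le(R+1)^{1/2}\|\kappa^{(m)}\|_1\,h^{-1/p}.$$

Now $\int z_xv=Pg_0(x)+P1(x)\int v$. By duality, $\|z_x\|_q\le c_1h^{-1/p}$.

Put $U(t)=hz_x(ht)$, a function on the circle of length $1/h$. Then

$$\|U\|_q\le c_1,\qquad\|U'\|_\infty\le\|\kappa'\|_2\{hP(x,x)\}^{1/2}\le c_2,\qquad\|U\|_2^2=h\|z_x\|_2^2 .$$

Since $q<2$, we can choose $a>0$ with $a^{2-q}c_1^q\le\eta$. The set $\{|U|\le a\}$ then contributes at most $\eta$ to $\int U^2$.

Each point of $\{|U|>a\}$ is the center of an interval of length $\min(1,a/c_2)$ on which $|U|\ge a/2$. Because $\|U\|_q\le c_1$, a maximal 1-separated subset of $\{|U|>a\}$ has at most $J$ points, where $J$ depends only on $\eta,R,\kappa,m,p$. Let $Y$ be the image of this subset under $t\mapsto ht$. Jensen's inequality gives $z_x^2\le Q[P(x,\cdot)^2]$, and $Q$ averages over distances $O(h)$. Hence, for large $n$,

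$$h\int_{Y_\delta}P(x,y)^2dy\ge\int_{|U|>a}U^2\ge h\|z_x\|_2^2-\eta .\tag{A.7}$$

For every $x\in\mathbb T$ we have $h\|z_x\|_2^2\le hP(x,x)=O(1)$. By Parseval's identity,

$$\int h\|z_x\|_2^2\,dx=h\sum_j\hat\kappa(2\pi jh)^2\lambda_{n,j}\to\langle\lambda\hat\kappa^2\rangle .$$

Insert (A.3) and (A.7) in (A.2), integrate over $E_n$, pass to the limit, and take the supremum over $u$. For $M\ge M(\eta,J)$ this yields

$$R\ge(1-\eta)^3\big\{\beta(\lambda)^2+\langle\lambda\rangle+(\Lambda-1)(\langle\lambda\hat\kappa^2\rangle-\eta)\big\}.\tag{A.8}$$

Suppose now that (A.5) occurs for each of a sequence of values $M_i\to\infty$. The corresponding limiting weights $\lambda^{(i)}$ do not depend on $\eta$ or $\kappa$. For each fixed $\eta$ and $\kappa$, they satisfy (A.8) for all large $i$. In particular $\langle\lambda^{(i)}\rangle$ is bounded, so a subsequence converges weak\* to a weight $\lambda$. By lower semicontinuity, $\lambda$ satisfies (A.8) for every $\eta$ and every $\kappa$.

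Let $\eta\to0$, and then let $\kappa$ concentrate at 0, so that $\hat\kappa\to1$. We get

$$R\ge\beta(\lambda)^2+\Lambda\langle\lambda\rangle\ge C_1,$$

which contradicts $R=C_1-\varepsilon$. ∎

## REFERENCES

[1] Bourgain, J. (1989). Bounded orthogonal systems and the Λ(p)-set problem. *Acta Math.* **162** 227–245.

[2] Čencov, N. N. (1962). Evaluation of an unknown distribution density from observations. *Soviet Math. Dokl.* **3** 1559–1562.

[3] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

[4] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

[5] Donoho, D. L. and Low, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* **20** 944–970.

[6] Farrell, R. H. (1972). On the best obtainable asymptotic rates of convergence in estimation of a density function at a point. *Ann. Math. Statist.* **43** 170–180.

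[7] Hall, P. (1981). On trigonometric series estimates of densities. *Ann. Statist.* **9** 683–685.

[8] Halmos, P. R. (1950). Normal dilations and extensions of operators. *Summa Brasil. Math.* **2** 125–134.

[9] Hasminskii, R. and Ibragimov, I. (1990). On density estimation in the view of Kolmogorov's ideas in approximation theory. *Ann. Statist.* **18** 999–1010.

[10] Ismagilov, R. S. (1968). On n-dimensional diameters of compacts in a Hilbert space. *Funct. Anal. Appl.* **2** 125–132.

[11] Kronmal, R. and Tarter, M. (1968). The estimation of probability densities and cumulatives by Fourier series methods. *J. Amer. Statist. Assoc.* **63** 925–952.

[12] Sacks, J. and Ylvisaker, D. (1981). Asymptotically optimum kernels for density estimation at a point. *Ann. Statist.* **9** 334–346.

[13] Sz.-Nagy, B. (1941). Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. *Acta Sci. Math. (Szeged)* **10** 64–74.

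[14] Temlyakov, V. N. (1993). *Approximation of Periodic Functions.* Nova Science, New York.

[15] Wahba, G. (1975). Optimal convergence properties of variable knot, kernel, and orthogonal series methods for density estimation. *Ann. Statist.* **3** 15–29.
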